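# The optimality properties of the Shewhart test from a one-step inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moustakides showed that the Shewhart test maximizes the probability of detecting a change with the first post-change sample, under criteria of Shiryaev, Lorden and Pollak type. His proofs convert each constrained problem into an optimal stopping problem. We instead derive these results from one elementary inequality between consecutive tail probabilities of the stopping time. For the Lorden and Pollak criteria, the whole argument is that a rule which detects better than Shewhart's must raise false alarms at a higher rate at every step. This also gives uniqueness of the optimum and removes a uniformity assumption for time-varying data. We include short proofs of the results for two post-change densities.

## 1. Introduction

Let $\xi_1,\xi_2,\ldots$ be independent observations, and let $\mathscr F_t$ be generated by $\xi_1,\ldots,\xi_t$ and an independent randomization available at time $0$. The density of $\xi_t$ is $f_{\infty,t}$ for $t\le\tau$ and $f_{0,t}$ for $t>\tau$, where $\tau$ is the changetime. The second law is absolutely continuous with respect to the first, with likelihood ratio $\ell_t=f_{0,t}(\xi_t)/f_{\infty,t}(\xi_t)$. Except in Section 3, the densities do not depend on $t$. We write $\mathsf P_t,\mathsf E_t$ for probability and expectation when $\tau=t$, so that $\mathsf P_\infty$ corresponds to no change.

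A detection rule is an $\{\mathscr F_t\}$-stopping time $T\ge0$. The Shewhart test [10] with thresholds $\nu_t$ is
$$\mathcal S=\inf\{t>0:\ell_t\ge\nu_t\}.$$
As in [6], the cdf of each $\ell_t$ is assumed continuous, and strictly increasing on $[0,\infty)$, under both regimes. We need this only to solve the equations that define the thresholds.

### 1.1. Criteria for immediate detection

The measures studied by Moustakides [6] are
$$
\begin{aligned}
\mathscr J_{\rm S}(T)&=\mathsf P\big(T=(\tau+1)^+\mid T>\tau\big),\\
\mathscr J_{\rm L}(T)&=\inf_{t\ge0}\operatorname{ess\,inf}\mathsf P_t(T=t+1\mid\mathscr F_t,T>t),\\
\mathscr J_{\rm P}(T)&=\inf_{t\ge0}\mathsf P_t(T=t+1\mid T>t).
\end{aligned}
$$
In the first, $\tau$ is drawn from a prior. Conditioning on a null event gives the value $1$. Since an average is no smaller than an essential infimum, $\mathscr J_{\rm L}\le\mathscr J_{\rm P}$.

Maximizing a detection probability goes back to Bojdecki [1], and Pollak and Krieger [9] settled $\mathscr J_{\rm P}$ for i.i.d. data. The main result of [6], consisting of its Theorems 2.1–2.3, is that the Shewhart test is optimum for all three measures. Three further theorems there treat time-varying data and two post-change densities. We prove all six and keep their numbering. One side assertion of Theorem 4.1 needs a correction, which we explain in Example 2.

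### 1.2. Relation to earlier proofs

For $\mathscr J_{\rm L}$ and $\mathscr J_{\rm P}$, the proof in [6] truncates $T$ and bounds the criterion by $\mathsf E_\infty[\ell_T]/\mathsf E_\infty[T]$. It then randomizes to make the false alarm constraint tight, introduces a Lagrange multiplier, and appeals to optimal stopping theory. Time-varying data require, in addition, two auxiliary sequences and a backward induction. The route through the ratio and optimal stopping is also taken by Heydari and Tajer [3], Moustakides [7] and, recently, Tajer and Heydari [11].

We use none of these steps. Our tool is the pointwise inequality behind the Neyman–Pearson lemma [8]. Applying that lemma to surveillance at a fixed decision time is an idea found in Frisén and de Maré [2]. Here it is applied on the event $\{T>t\}$ and read as a recursion for $\mathsf P_\infty(T>t)$, which controls the false alarm constraint directly. We know [9] only through its abstract and its description in later papers, so our comparison of methods is with [3, 6, 7, 11].

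## 2. Maximizing the detection probability

For a rule $T$ and $t\ge0$, put
$$s_t=\mathsf P_\infty(T>t)=\mathsf P_t(T>t),\qquad d_t=\mathsf P_t(T=t+1)=\mathsf E_\infty[\ell_{t+1}\mathbf 1_{\{T=t+1\}}].$$
Then $\mathsf E_\infty[T]=\sum_{t\ge0}s_t$ and $\mathscr J_{\rm P}(T)=\inf_t d_t/s_t$.

**Lemma.** *Fix $t\ge0$ and $\nu\ge0$, and let $a=\mathsf P_\infty(\ell_{t+1}\ge\nu)$ and $b=\mathsf P_0(\ell_{t+1}\ge\nu)$. Every rule satisfies*
$$d_t-bs_t\le\nu\big[(1-a)s_t-s_{t+1}\big].\tag{2.1}$$
*Equality holds if $\{T=t+1\}=\{T>t,\ \ell_{t+1}\ge\nu\}$. Conversely, equality implies $\mathsf P_\infty(T=t+1,\ \ell_{t+1}<\nu)=0$.*

*Proof.* The random variable
$$(\ell_{t+1}-\nu)\big(\mathbf 1_{\{T>t,\ \ell_{t+1}\ge\nu\}}-\mathbf 1_{\{T=t+1\}}\big)$$
is nonnegative, and it is positive on $\{T=t+1,\ \ell_{t+1}<\nu\}$. Since $\ell_{t+1}$ is independent of $\{T>t\}$, its $\mathsf P_\infty$-mean is $(b-\nu a)s_t-d_t+\nu(s_t-s_{t+1})$. ∎

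For i.i.d. data, write $a(\nu)$ and $b(\nu)$ for these two probabilities. Let $\mathcal S_{\varpi,\nu}$ be the rule that stops at $0$ with probability $\varpi$ and otherwise runs the Shewhart test with constant threshold $\nu$. For this rule,
$$s_t=(1-\varpi)\big(1-a(\nu)\big)^t,\qquad d_t=b(\nu)s_t,\tag{2.2}$$
and (2.1) is an equality for every $t$.

### 2.1. The Shiryaev-type criterion

Take the prior $\mathsf P(\tau\le-1)=\pi$ and $\mathsf P(\tau=t)=(1-\pi)pr^t$ for $t\ge0$, where $\pi\in[0,1]$, $p\in(0,1]$ and $r=1-p$. For $\pi<1$, define
$$\nu^*=\frac{\pi r}{(1-\pi)p},\qquad a^*=a(\nu^*),\qquad \alpha^*=\frac{(1-\pi)ra^*}{p+ra^*}.$$

**Theorem 2.1.** *Let $\alpha\in(0,1)$. Subject to $\mathsf P(T\le\tau)\le\alpha$, the measure $\mathscr J_{\rm S}$ is maximized by:*

*i) $T\equiv0$, if $\alpha\ge1-\pi$;*

*ii) $\mathcal S_{\varpi,\nu^*}$ with $\varpi=\dfrac{\alpha(p+ra^*)}{(1-\pi)p}-\dfrac{ra^*}{p}$, if $\alpha^*\le\alpha<1-\pi$;*

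*iii) $\mathcal S_{0,\nu}$ with $a(\nu)=\dfrac{\alpha p}{(1-\pi-\alpha)r}$, if $\alpha<\alpha^*$.*

All theorems are proved in the Appendix. This one follows by summing (2.1) against the prior.

### 2.2. The Shiryaev-type criterion with an unknown prior

From here on, a rule is called *feasible* if $\mathsf E_\infty[T]\ge\gamma$, where $\gamma\in[1,\infty)$ is given. We write $\mathscr J_{\rm S}(T,\pi,p)$ to display the prior.

**Theorem 2.2.** *Let $\nu$ solve $(1-b(\nu))/a(\nu)=\gamma$. The rule $T^*=\mathcal S_{b(\nu),\nu}$ is feasible, and $\mathscr J_{\rm S}(T^*,\pi,p)=b(\nu)$ for all $(\pi,p)$. With $\pi(p)=\nu p/(\nu p+1-p)$, every feasible $T$ satisfies*
$$\limsup_{p\to0}\mathscr J_{\rm S}(T,\pi(p),p)\le b(\nu).$$
*Thus $T^*$ maximizes $\inf_{\pi,p}\mathscr J_{\rm S}$ among feasible rules, and the priors $(\pi(p),p)$ are least favorable as $p\to0$.*

The proof uses the same summed inequality as that of Theorem 2.1.

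### 2.3. The Lorden- and Pollak-type criteria

**Theorem 2.3.** *The Shewhart test with constant threshold $\nu$ given by $a(\nu)=1/\gamma$ maximizes both $\mathscr J_{\rm L}$ and $\mathscr J_{\rm P}$ among feasible rules. If $\gamma>1$, it is the only maximizer of either measure, up to $\mathsf P_\infty$-null sets.*

The reason can be read from (2.1). If a rule detects at least as well as Shewhart's, the left side is nonnegative, so its tail $s_t$ decays at least as fast as Shewhart's. Feasibility then forces the two tails to be equal.

## 3. Time-varying densities

The last argument compares the two rules one step at a time, so it applies equally when the densities depend on $t$. For $\beta\in(0,1)$, define $\nu_t(\beta)$ by $\mathsf P_0(\ell_t\ge\nu_t(\beta))=\beta$, and put
$$a_t(\beta)=\mathsf P_\infty\big(\ell_t\ge\nu_t(\beta)\big),\qquad \phi(\beta)=1+\sum_{t\ge1}\prod_{l=1}^t\big(1-a_l(\beta)\big).$$
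We may take $\gamma>1$, since for $\gamma=1$ the rule $T\equiv1$ attains the value $1$.

**Theorem 3.1.** *If $\phi(\beta)=\gamma$, the Shewhart test with thresholds $\nu_t(\beta)$ is the a.s. unique feasible maximizer of $\mathscr J_{\rm L}$ and of $\mathscr J_{\rm P}$. Such a $\beta$ exists whenever $\phi$ is finite on $(0,1)$.*

In [6] it is assumed that $\inf_ta_t(\beta)>0$ for each $\beta$, with the comment that relaxing this would make the analysis much harder. That assumption implies that $\phi$ is finite, and we do not otherwise need it.

**Example 1.** Let the change be from $\mathcal N(0,1)$ to $\mathcal N(\mu_t,1)$, where $\mu_t=1$ for odd $t$ and $\mu_t=t$ for even $t$. With $\Phi$ the standard Gaussian cdf, $1-a_t(\beta)=\Phi(\mu_t+\Phi^{-1}(1-\beta))$, so $\inf_ta_t(\beta)=0$. The odd-indexed factors still make the products in $\phi$ decay geometrically, and Theorem 3.1 applies.

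## 4. Two post-change densities

We return to i.i.d. data and allow the post-change density to be either $f_0^1$ or $f_0^2$. Write $\mathsf P_t^i$, $\mathsf E_t^i$ and $\ell_t^i$ for the corresponding quantities. The measures $\mathscr J_{\rm L}$ and $\mathscr J_{\rm P}$ now include a minimum over $i=1,2$.

For $q\in[0,1]$, let $\ell_t(q)=(1-q)\ell_t^1+q\ell_t^2$. As in [6], we take thresholds $\nu(q)\ge0$ satisfying $\mathsf P_\infty(\ell_1(q)\ge\nu(q))=1/\gamma$ as part of the setup. Put
$$\mathcal S(q)=\inf\{t>0:\ell_t(q)\ge\nu(q)\},\qquad b_i(q)=\mathsf P_0^i\big(\ell_1(q)\ge\nu(q)\big).$$
Call $q$ *least favorable* in any of the following cases:

i) $q=0$ and $b_2(0)\ge b_1(0)$;

ii) $q=1$ and $b_1(1)\ge b_2(1)$;

iii) $0<q<1$ and $b_1(q)=b_2(q)$.

In each case,
$$b:=(1-q)b_1(q)+qb_2(q)=\min\{b_1(q),b_2(q)\}.\tag{4.1}$$

**Theorem 4.1.** *A least favorable $q$ exists. For any such $q$, the test $\mathcal S(q)$ maximizes $\mathscr J_{\rm L}$ and $\mathscr J_{\rm P}$ among feasible rules. All least favorable $q$ give the same test a.s. In particular, two of the cases cannot hold together unless their tests coincide.*

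In [6] the cases are said to be always mutually exclusive. The argument there presumes that the tests differ, and this proviso cannot be dropped.

**Example 2.** Take $f_\infty=\mathcal N(0,1)$, $f_0^1=\mathcal N(2,1)$, $f_0^2=\frac12\mathcal N(1,1)+\frac12\mathcal N(3,1)$ and $\gamma=1/\Phi(-2)$. Both likelihood ratios increase with the observation, so every $\mathcal S(q)$ stops at the first $\xi_t\ge2$. Hence $b_1(q)=b_2(q)=\frac12$ for all $q$, and all three cases hold.

### 4.1. Lorden's delay criterion with two post-change densities

The last result concerns the worst-case delay of Lorden [4],
$$\mathcal W(T)=\max_{i=1,2}\ \sup_{t\ge0}\ \operatorname{ess\,sup}\mathsf E_t^i[T-t\mid\mathscr F_t,T>t].$$

**Theorem 4.2.** *Let $q$ be least favorable, with $\nu(q)\le1$. In case iii), assume also that*
$$
\begin{aligned}
\nu(q)&\le q+(1-q)\ell_1^1&&\text{on }\{\ell_1^1\le1<\ell_1^2\},\\
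\nu(q)&\le 1-q+q\ell_1^2&&\text{on }\{\ell_1^2\le1<\ell_1^1\}.
\end{aligned}\tag{4.2}
$$
*Then $\mathcal S(q)$ minimizes $\mathcal W$ among feasible rules.*

Condition (4.2) is the upper bound on $\nu(q)$ imposed in [6]. The lower bound stated there is not needed. We borrow from [6] the weights $(1-\ell_t^i)^+$, and use them to obtain a one-step inequality that telescopes. This handles the three cases together, without optimal stopping and without the optimality of CUSUM [5], which [6] invokes for i) and ii).

## Appendix: Proofs

**Proof of Theorem 2.1.** In case i), $T\equiv0$ has false alarm probability $1-\pi\le\alpha$ and $\mathscr J_{\rm S}=1$. So assume $\alpha<1-\pi$.

Put $w=(1-\pi)p>0$ and $G=\sum_{t\ge0}r^ts_t$. Then $\mathscr J_{\rm S}(T)=N/D$, where
$$N=\pi(1-s_0)+w\sum_{t\ge0}r^td_t,\qquad D=\mathsf P(T>\tau)=\pi+wG.$$
Take a threshold $\nu=r\theta$ with $\theta\ge0$, and write $a=a(\nu)$, $b=b(\nu)$. Multiply (2.1) by $wr^t$ and sum over $t$. Since $\sum_tr^{t+1}s_{t+1}=G-s_0$, we get
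$$N\le\pi+(w\theta-\pi)s_0+\kappa wG,\qquad \kappa:=b-\theta(p+ra)\le1.\tag{A.1}$$
This holds for every rule, with equality for every $\mathcal S_{\varpi,\nu}$.

By (2.2), the false alarm probability of $\mathcal S_{\varpi,\nu}$ is
$$1-D=(1-\pi)\frac{p\varpi+ra}{p+ra}.$$
The parameters in ii) and iii) are those that make it equal to $\alpha$. In ii), the range of $\alpha$ gives $0\le\varpi<1$, and we take $\theta=\pi/w$. In iii), $\alpha<\alpha^*$ gives $r>0$ and $0<a<a^*$, so $\nu>\nu^*$ and $\theta=\nu/r>\pi/w$.

In both cases $w\theta\ge\pi$, so we may replace $s_0$ by $1$ in (A.1) to obtain $N\le w\theta+\kappa(D-\pi)$. Also $w\theta-\kappa\pi\ge0$. Hence every rule with $D\ge1-\alpha$ satisfies
$$\mathscr J_{\rm S}(T)\le\kappa+\frac{w\theta-\kappa\pi}{D}\le\kappa+\frac{w\theta-\kappa\pi}{1-\alpha}.$$
The proposed rule has $D=1-\alpha$, and either $w\theta=\pi$ or $s_0=1$. It therefore gives equality throughout. ∎

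**Proof of Theorem 2.2.** The ratio $(1-b(\nu))/a(\nu)$ increases continuously from $0$ to $\infty$, so the solution $\nu>0$ exists. Write $a=a(\nu)$ and $b=b(\nu)$. By (2.2), $\mathsf E_\infty[T^*]=(1-b)/a=\gamma$, and under every prior $T^*$ has $N=\pi b+wbG=bD$.

Now let $T$ be feasible, $0<p<1$, $\pi=\pi(p)$ and $\theta=\nu/r$. Then $w\theta=\pi$. Using $1-b=a\gamma$ and $p+ra\ge a$, inequality (A.1) gives
$$N-bD\le\pi\big[1-b-(p+ra)G\big]\le\pi a(\gamma-G).$$
Since $D\ge\pi>0$,
$$\mathscr J_{\rm S}(T,\pi(p),p)\le b+a(\gamma-G)^+.$$
As $p\downarrow0$, $G$ increases to $\mathsf E_\infty[T]\ge\gamma$, so the last term tends to $0$. ∎

**Proof of Theorem 2.3.** Write $a=1/\gamma$ and $b=b(\nu)$. By independence, $\mathsf E_\infty[\mathcal S]=\gamma$ and $\mathscr J_{\rm L}(\mathcal S)=\mathscr J_{\rm P}(\mathcal S)=b$. If $\gamma=1$, then $b=1$ and we are done. Otherwise $\nu>0$.

Suppose $T$ is feasible and $\mathscr J_{\rm P}(T)\ge b$. Then $d_t\ge bs_t$ for all $t$, so (2.1) gives $s_{t+1}\le(1-a)s_t$. Therefore $s_t\le(1-a)^t$, and
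$$\gamma\le\sum_{t\ge0}s_t\le\sum_{t\ge0}(1-a)^t=\gamma.$$
It follows that $s_t=(1-a)^t$ for all $t$. The right side of (2.1) then vanishes, so $d_t=bs_t$ and $\mathscr J_{\rm P}(T)=b$. Thus no feasible rule has $\mathscr J_{\rm P}>b$, and since $\mathscr J_{\rm L}\le\mathscr J_{\rm P}$, none has $\mathscr J_{\rm L}>b$.

For uniqueness, a maximizer $T$ of either measure has $\mathscr J_{\rm P}(T)\ge b$. By the above, $s_0=1$ and (2.1) is always an equality. By the Lemma, $T$ a.s. never stops at a sample with $\ell_t<\nu$, so $T\ge\mathcal S$. The two rules have the same finite mean, hence $T=\mathcal S$ a.s. ∎

**Proof of Theorem 3.1.** The test has mean $\phi(\beta)=\gamma$ and value $\beta$ under both measures. Its thresholds are positive because $\beta<1$.

If $T$ is feasible and $\mathscr J_{\rm P}(T)\ge\beta$, then (2.1) with $\nu=\nu_{t+1}(\beta)$ gives $s_{t+1}\le(1-a_{t+1}(\beta))s_t$. Hence
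$$s_t\le\prod_{l=1}^t\big(1-a_l(\beta)\big).$$
The right sides sum to $\gamma$, so all these inequalities are equalities. As in the previous proof, $d_t=\beta s_t$ for all $t$, and $T=\mathcal S$ a.s.

For existence, each $a_l(\beta)$ increases continuously from $0$ to $1$ on $(0,1)$. If $\phi$ is finite, dominated convergence shows that it is continuous with $\phi(1-)=1$. Monotone convergence gives $\phi(0+)=\infty$. So $\phi$ takes the value $\gamma$. ∎

**Proof of Theorem 4.1.** Let $q$ be least favorable. Consider the problem with the single post-change density $(1-q)f_0^1+qf_0^2$, and denote its Pollak-type measure by $\mathscr J_{\rm P}^q$. Its likelihood ratio is $\ell_t(q)$, and
$$d_t=(1-q)\mathsf P_t^1(T=t+1)+q\mathsf P_t^2(T=t+1).$$
The proof of Theorem 2.3 used only the threshold equation, so it applies to this problem. Together with (4.1), it gives for every feasible $T$
$$\mathscr J_{\rm L}(T)\le\mathscr J_{\rm P}(T)\le\mathscr J_{\rm P}^q(T)\le b=\min_ib_i(q)=\mathscr J_{\rm L}(\mathcal S(q)).$$
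This proves optimality. If $\gamma>1$, any optimum $T$ has $\mathscr J_{\rm P}^q(T)=b$, so $T=\mathcal S(q)$ a.s. by the uniqueness in Theorem 2.3. If $\gamma=1$, every $\mathcal S(q)$ equals $1$ a.s.

It remains to find a least favorable $q$. If i) and ii) fail, $b_1-b_2$ is positive at $0$ and negative at $1$, so it suffices to show that each $b_i$ is continuous. Put $A(q)=\{\ell_1(q)\ge\nu(q)\}$. Let $q_n\to q$, and pass to a subsequence along which $\nu(q_n)\to\nu'\in[0,\infty]$.

- If $\nu'\ge\nu(q)$, every point outside $A(q)$ is eventually outside $A(q_n)$. Hence $\mathsf P_\infty(A(q_n)\setminus A(q))\to0$.
- If $\nu'<\nu(q)$, every point of $A(q)$ is eventually in $A(q_n)$. Hence $\mathsf P_\infty(A(q)\setminus A(q_n))\to0$.

These two probabilities are equal, since $A(q)$ and $A(q_n)$ both have probability $1/\gamma$. So both tend to $0$, and absolute continuity gives $b_i(q_n)\to b_i(q)$. ∎

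**Proof of Theorem 4.2.** Write $\nu=\nu(q)$, $a=1/\gamma$, $q_1=1-q$ and $q_2=q$. The delay of $\mathcal S(q)$ is geometric under each alternative, so $\mathcal W(\mathcal S(q))=1/b$ by (4.1). Let $T$ be feasible with $J=\mathcal W(T)<\infty$. We must show that $Jb\ge1$.

The hypotheses give
$$\sum_iq_i(1-\ell_t^i)^+\le1-\nu+\big(\nu-\ell_t(q)\big)^+.\tag{A.2}$$
To see this, consider only the $i$ with $q_i>0$. If all these $\ell_t^i$ are at most $1$, the left side is $1-\ell_t(q)$. If all exceed $1$, it is $0\le1-\nu$. Otherwise we are in case iii), and it is at most $1-\nu$ by (4.2).

Let $R_t^i=\mathsf E_t^i[(T-t)^+\mid\mathscr F_t]$, so that $0\le R_t^i\le J\mathbf 1_{\{T>t\}}$. Writing $(T-t)^+=\mathbf 1_{\{T>t\}}+(T-t-1)^+$ and changing the law of $\xi_{t+1}$, we get
$$R_t^i=\mathbf 1_{\{T>t\}}+\mathsf E_\infty[\ell_{t+1}^iR_{t+1}^i\mid\mathscr F_t].$$
Put $u_t=\sum_iq_i\mathsf E_\infty[R_t^i]$, so that $0\le u_t\le Js_t$. By (A.2), the inclusion $\{T>t+1\}\subset\{T>t\}$ and independence,
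$$
\begin{aligned}
s_t-u_t+u_{t+1}&=\mathsf E_\infty\Big[\sum_iq_i(1-\ell_{t+1}^i)R_{t+1}^i\Big]\\
&\le J(1-\nu)s_{t+1}+Js_t\,\mathsf E_\infty\big[(\nu-\ell_1(q))^+\big].
\end{aligned}
$$
The last expectation equals $\nu(1-a)-(1-b)$. With $v_t=u_t-J(1-\nu)s_t$, the inequality becomes
$$(1-Jb+J\nu a)\,s_t\le v_t-v_{t+1}.$$

Sum over $t<n$ and divide by $G_n=\sum_{t<n}s_t>0$. Since $v_0\le J\nu$, $v_n\ge-Js_n$ and $G_n\ge ns_n$,
$$1-Jb+J\nu a\le\frac{J\nu}{G_n}+\frac Jn.$$
As $n\to\infty$, $G_n$ increases to $\mathsf E_\infty[T]\ge1/a$, so the limit of the right side is at most $J\nu a$. Therefore $Jb\ge1$. ∎

## References

1. T. Bojdecki, Probability maximizing approach to optimal stopping and its application to a disorder problem. *Stochastics* **3** (1979), 61–71.
2. M. Frisén and J. de Maré, Optimal surveillance. *Biometrika* **78** (1991), 271–280.
3. J. Heydari and A. Tajer, Quickest search for a change point. arXiv:1804.09657 (2018).
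4. G. Lorden, Procedures for reacting to a change in distribution. *Ann. Math. Statist.* **42** (1971), 1897–1908.
5. G. V. Moustakides, Optimal stopping times for detecting changes in distributions. *Ann. Statist.* **14** (1986), 1379–1387.
6. G. V. Moustakides, Multiple optimality properties of the Shewhart test. *Sequential Anal.* **33** (2014), 318–344. Statements and numbering refer to arXiv:1401.3408.
7. G. V. Moustakides, Detecting changes in hidden Markov models. arXiv:1901.08434 (2019).
8. J. Neyman and E. S. Pearson, On the problem of the most efficient tests of statistical hypotheses. *Philos. Trans. Roy. Soc. London A* **231** (1933), 289–337.
9. M. Pollak and A. M. Krieger, Shewhart revisited. *Sequential Anal.* **32** (2013), 230–242.
10. W. A. Shewhart, *Economic Control of Quality of Manufactured Product*. Van Nostrand, New York, 1931.
11. A. Tajer and J. Heydari, Probability-maximizing change detection: finite-window optimality. arXiv:2609.02570 (2026).
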